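# Ultimate Records from the Gaps between an Athlete's Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ultimate athletic records are usually estimated by pooling fast times and extrapolating their tail. We show that they can also be found from the gaps between times of the same athlete. In the heterogeneous model of Einmahl and He, with a differentiable heterogeneity function satisfying $\lambda(0+)=1$, the gaps shrink in proportion to the distance from the limit. This gives a consistent estimator that does not use the extreme value index. If athletes are sampled at random and the limiting model is exact above a threshold, with index in $(-1/2,0)$ and a smooth gap density, the gaps divide the best variance attainable from personal bests by exactly $1+I$, where $I$ is their Fisher information for scale. If athletes differ only by scale factors, three times per athlete give a confidence bound that is valid for every sample size and every continuous noise distribution. For $p$ athletes with spread-out scale factors its error is of order $p^{-1/2}$. Two times do not suffice in this scale model: for an explicit population, every valid bound is infinite with probability at least its confidence level.

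*Keywords:* Distribution-free inference; endpoint estimation; heterogeneous data; repeated measurements.

## 1 Introduction

No sprinter runs the same time in every race. If there is a limit to human performance, athletes close to it have little room to vary, and their steadiness should tell us where the limit is. We ask whether the ultimate record can be located in this way, and how many times per athlete this takes.

The established approach extrapolates the tail of a single list of performances. Einmahl and Magnus (2008) use personal bests. Einmahl and He (2025), henceforth EH, pool several times per athlete and apply the theory for heterogeneous data of He and Einmahl (2024). In EH, the information on who ran which time enters only the standard error. The estimate itself rests on an estimated extreme value index, and the confidence bound is asymptotic. Spearing et al. (2023) and Leonelli (2026) link the performances of an athlete through parametric latent Gaussian models.

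Our approach plots the gap between two performances of an athlete against the better one, and finds the level at which the gap vanishes. We prove that, under the conditions of EH and a regularity condition on their heterogeneity function, this level is the limit they estimate. For randomly sampled athletes who follow the limiting model exactly, we determine how much information the gaps add to the personal bests, and we give an efficient estimator.

We then drop the extreme value conditions and assume instead that an athlete's shortfall from the limit is a personal constant times noise with a common, unknown distribution. Three times per athlete now give a finite-sample confidence bound, which converges at the parametric rate when the constants are spread out. No procedure based on two times can do the same.

Several ingredients are old. Gould (1996) argued that variation in sport shrinks near a limit. Choosing a shift that stabilizes spread goes back to Box and Cox (1964); see Hawkins and Weisberg (2017) for related mixed models. We invert Kendall's test as Theil (1950) and Sen (1968) do, and use the third time as an instrument in the manner of Imbens and Rosenbaum (2005). It is also known that nonparametric two-component mixtures generally need three measurements (Hall and Zhou, 2003; Vandermeulen and Scott, 2019). Our counterexample shows that the ambiguity persists within scale families and affects the limit itself.

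Section 2 describes the data and the behavior of the gaps. Section 3 treats estimation in the tail, and Section 4 the scale model. Section 5 concludes. The proofs are in the Appendix.

## 2 The Data and Their Gaps

There are $p$ athletes with $m\ge2$ performances each, where $m$ is fixed and $n=mp$. Larger values are better, as for speeds or negated times. The performances $X_{\ell j}$ are independent, and those of athlete $\ell$ share a continuous distribution that may depend on $n$. Let $T_n$ be the average survival function. Writing $\beta=-\gamma>0$ for minus the extreme value index, the conditions of EH are as follows.

(a) A survival function $T$ with endpoint $x^*<\infty$ satisfies $T(x^*-yd)/T(x^*-d)\to y^{1/\beta}$ as $d\downarrow0$, for all $y>0$.

(b) $T_n(t)/T(t)\to1$ whenever $t=t(n)\uparrow x^*$ and $nT(t)\to\infty$.

(c) $T_n(t)\le MT(t)$ for some $M$ and all large $t$ and $n$.

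(d) Whenever $k'\to\infty$ and $k'/n\to0$,
$$\frac m{k'}\sum_{\ell=1}^pP\big(T_n(X_{\ell1})<k'x/n\big)\,P\big(T_n(X_{\ell1})<k'y/n\big)\to R(x,y),\qquad x,y>0,$$
where $R$ is homogeneous of order one.

Their heterogeneity function is $\lambda(u)=R(1,1/u)$. We add one condition, which excludes homogeneous data.

(e) $\lambda$ is differentiable on $(0,\infty)$ and $\lambda(0+)=1$.

EH define the ultimate record $x_n^*$ as the largest individual endpoint. It satisfies $x_n^*\le x^*$, and they assume the difference to be negligible. We state our results for $x^*$. An upper confidence bound for $x^*$ is also one for $x_n^*$, and corresponds to a lower bound on the running time.

Take a threshold $t$ as in (b) and put $d=x^*-t$. For each athlete define
$$B_\ell=\max(X_{\ell1},X_{\ell2}),\qquad G_\ell=|X_{\ell1}-X_{\ell2}|,\qquad Y_\ell(x)=\frac{x-B_\ell}{G_\ell}.$$
Thus $Y_\ell(x)$ is the distance to $x$, measured in units of the athlete's own gap. Write $Y_\ell=Y_\ell(x^*)$ and $S_\ell=(x^*-B_\ell)/d$, and let
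$$k=\sum_{\ell=1}^pP(B_\ell>t),\qquad \nu_n=\frac1k\sum_{\ell=1}^pP\big(B_\ell>t,\ (S_\ell,Y_\ell)\in\cdot\,\big).$$
Throughout, $U$ is uniform on $(0,1)$.

**Proposition 2.1.** *Under (a)–(e), $k$ is of exact order $nT(t)$, and there is a continuous distribution $H$ on $(0,\infty)$ such that*
$$\nu_n\to\mathcal L(U^\beta)\otimes H\quad\text{weakly}.\tag{2.1}$$

In the tail, then, the gap is the distance to the limit times an independent factor. This consequence of the model can be checked. If the men's limit is 9.56 seconds, as EH estimate, typical gaps at a best time of 9.80 should be about half those at 10.04.

The basic example is the *scale model*
$$X_{\ell j}=x^*-\sigma_\ell\,\xi_{\ell j},\tag{2.2}$$
with constants $\sigma_\ell>0$ and i.i.d. positive, continuously distributed $\xi_{\ell j}$. Suppose that $\sigma_\ell=(\ell/p)^\beta$ and that $\zeta=\xi^{-1/\beta}$ has a finite mean. Then $p^{-1}\sum_\ell P(\sigma_\ell\xi_1<y_1,\ \sigma_\ell\xi_2<y_2)$ lies within $1/p$ below $E\min(1,y_1^{1/\beta}\zeta_1,y_2^{1/\beta}\zeta_2)$. Dominated convergence gives (a)–(e), with $R(x,y)=E\min(x\zeta_1,y\zeta_2)/E\zeta$. In particular,
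$$\beta=1/5,\qquad P(\xi>y)=y^{-5},\quad y\ge1,\tag{2.3}$$
gives $\lambda(u)=1-u/3$ on $(0,1]$. This resembles the findings of EH for men: $\hat\gamma\approx-0.20$, a nearly linear $\hat\lambda$, and $\hat\lambda(1)=0.63$.

## 3 Methodology in the Tail

### 3.1 Locating the Limit using Two Times

Let $N$ be the number of athletes with $B_\ell>t$. For two of them with $B_i>B_j$, the line through $(B_j,G_j)$ and $(B_i,G_i)$ reaches gap zero at
$$x_{ij}=x_{ji}=B_i+G_i\,\frac{B_i-B_j}{G_j-G_i},$$
provided $G_i<G_j$. Otherwise set $x_{ij}=x_{ji}=\infty$. Our estimator $\hat x$ is a median of these crossing points.

For a confidence bound, consider the nondecreasing function
$$K(x)=\sum_{i<j}\operatorname{sgn}(x-x_{ij}).$$
For $x\ge\max_\ell B_\ell$ it equals Kendall's statistic $\sum_{i<j}\operatorname{sgn}(B_i-B_j)\operatorname{sgn}(Y_i(x)-Y_j(x))$. Fix $\alpha\in(0,1/2)$, and let $q_N\ge0$ be the $(1-\alpha)$-quantile of Kendall's statistic for a uniformly random permutation of $N$ items. It is classical that $q_N\sim\Phi^{-1}(1-\alpha)N^{3/2}/3$. Define
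$$\bar x=\sup\{x:K(x)\le q_N\}.$$

The bias is governed by
$$\delta_n=\sup\big|\nu_n(A_1\times A_2)-\nu_n(A_1\times\mathbb R)\,\nu_n(\mathbb R\times A_2)\big|,$$
where the supremum is over intervals $A_1,A_2$.

**Theorem 3.1.** *Under (a)–(e), $\delta_n\to0$, and both $\hat x-x^*$ and $\bar x-x^*$ are $O_P\big(d(\delta_n+k^{-1/2})\big)$. If moreover $\sqrt k\,\delta_n\to0$, then*
$$\liminf_{n\to\infty}P(\bar x\ge x^*)\ge1-\alpha.$$

The rate $d/\sqrt k$ is that of EH. We do not claim a smaller constant than theirs in this setting. The difference is that neither $\gamma$ nor $\lambda$ is estimated, and that the bias condition concerns only the dependence between $S$ and $Y$. It places no requirement on how fast the pooled tail approaches a power law.

### 3.2 The Information in the Gaps

To measure what the gaps add, we let athletes be sampled at random and take (2.1) to be exact. We now use all $m$ performances. In this subsection, $B$ is the personal best and $G^{(1)},\dots,G^{(m-1)}$ are the gaps from it to the other performances. We observe $N$ i.i.d. athletes with $B>t$, for a fixed $t$, and assume that
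$$S=\frac{x^*-B}d\overset d=U^\beta,\qquad \varepsilon=\Big(\log\frac{x^*-B}{G^{(j)}}\Big)_{j=1}^{m-1}\ \text{ is independent of }B.\tag{3.1}$$
This holds in (2.2) if the $\sigma_\ell$ are i.i.d. copies of $U^\beta$ and $\xi\ge d$ almost surely.

Let $\varepsilon$ have a positive, continuously differentiable density $f$. A prime denotes the derivative in the direction $\mathbf 1=(1,\dots,1)$. Put
$$\psi=-f'/f,\qquad I=E\psi^2(\varepsilon),\qquad v=\operatorname{var}(1/S)=\frac1{1-2\beta}-\frac1{(1-\beta)^2}.$$
The parameters $x^*$, $\beta$ and $f$ are all unknown. The excesses $B-t$ are generalized Pareto. For $\beta<1/2$ their maximum likelihood estimator $\tilde x$ of the endpoint satisfies $\sqrt N(\tilde x-x^*)/d\xrightarrow{d}\mathcal N(0,1/v)$, which is the Cramér–Rao bound for personal bests (Smith, 1987).

We correct $\tilde x$ by an adaptive step in the style of Bickel (1982), estimating $\psi$ by the criterion of Cox (1985). Let $\tilde\varepsilon_\ell$ be $\varepsilon_\ell$ with $\tilde x$ in place of $x^*$, and let $r=\lfloor\sqrt N\rfloor$. Fix smooth, compactly supported functions $\chi_1=0,\chi_2,\dots$ that are uniformly dense in the continuous, compactly supported functions on $\mathbb R^{m-1}$. Call $\chi_j$ a candidate if $j$, $|\chi_j|$, $|\chi_j'|$ and $|\chi_j''|$ are all at most $\log N$. Let $\hat\chi$ be a candidate minimizing $\sum_{\ell\le r}(\chi^2-2\chi')(\tilde\varepsilon_\ell)$, and put $\hat I=r^{-1}\sum_{\ell\le r}\hat\chi^2(\tilde\varepsilon_\ell)$. With $w_\ell=1/(\tilde x-B_\ell)$, and $\bar w$ their average over $\ell>r$, define
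$$\check x=\tilde x-\frac{\sum_{\ell>r}(w_\ell-\bar w)\,\hat\chi(\tilde\varepsilon_\ell)}{(1+\hat I)\sum_{\ell>r}(w_\ell-\bar w)^2}.$$

**Theorem 3.2.** *Assume (3.1), with $0<\beta<1/2$, $f$ as above and $I<\infty$. Then, as $N\to\infty$,*
$$\sqrt N\,\frac{\check x-x^*}d\xrightarrow{d}\mathcal N\Big(0,\frac1{v(1+I)}\Big).$$
*No estimator based on these athletes that is regular in Hájek's sense has a smaller asymptotic variance.*

Thus the gaps carry exactly $I$ times as much information as the personal bests. Consider example (2.3) with random $\sigma_\ell$. The ratios $G^{(j)}/(x^*-B)$ are then independent with survival function $(1+z)^{-5}$, and each contributes $5/7$ to $I$. With five times per athlete, the variance is $7/27$ of the best variance attainable from personal bests.

## 4 Ultimate Records without Extreme Value Conditions

We now assume only the scale model (2.2), with the $\sigma_\ell$ and the distribution of $\xi$ unknown. Here $x_n^*\le x^*$, with equality if $\xi$ has left endpoint zero. We address two questions:

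- Is there a confidence bound that is valid in finite samples and converges at the parametric rate?
- How many times per athlete does it need?

### 4.1 Three Times are Enough

For arbitrary $\sigma_\ell$, the variables $B_\ell$ and $Y_\ell$ can be dependent. We therefore rank the athletes by a third performance. Summing over all $p$ athletes, define
$$K_3(x)=\sum_{i<j}\operatorname{sgn}(X_{i3}-X_{j3})\operatorname{sgn}\big(Y_i(x)-Y_j(x)\big),$$
$$\hat x_3=\sup\{x:K_3(x)\le0\},\qquad\bar x_3=\sup\{x:K_3(x)\le q_p\}.$$

**Theorem 4.1.** *Assume (2.2) with $m\ge3$ and $p\ge2$.*

*(i) For all $\sigma_1,\dots,\sigma_p$ and every continuous noise distribution, $P(\bar x_3\ge x^*)\ge1-\alpha$.*

*(ii) Let $0<\sigma_-<\sigma_+$ and $\rho>0$. Suppose that at least $\rho p$ athletes have $\sigma_\ell\le\sigma_-$ and at least $\rho p$ have $\sigma_\ell\ge\sigma_+$. Then*
$$P\Big(\max\big(|\hat x_3-x^*|,|\bar x_3-x^*|\big)>u/\sqrt p\Big)\le Ce^{-u^2/C},\qquad0<u\le\sqrt p,$$
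*where $C$ depends only on $\alpha,\rho,\sigma_-,\sigma_+$ and the noise distribution.*

No density, moment or domain of attraction is required, and there is no threshold to choose. The rate cannot be improved in general, since the model contains regular location families.

The power-law examples of Section 2 satisfy both (a)–(e) and the condition in (ii). There the margin of EH is of order $d/\sqrt k\asymp n^{-1/2}(n/k)^{1/2-\beta}$. For $\beta<1/2$, the margin in Theorem 4.1 is therefore of smaller order for every intermediate sequence $k$.

### 4.2 Two Times are Not Enough

Let $J_0,J_1,\dots$ be i.i.d. with $P(J_0=i)=2\cdot3^{-i-1}$, $i\ge0$, and independent of $U$. Consider the population
$$x^*=0,\qquad\xi=2U+\sum_{i\ge0}2^{-i}J_i,\qquad P(\sigma_\ell=1)=\tfrac34,\quad P(\sigma_\ell=\tfrac12)=\tfrac14,\tag{4.1}$$
with the $\sigma_\ell$ drawn independently. The noise has a bounded density, and every athlete has endpoint $0$. By Theorem 4.1, three times give $\bar x_3=O_P(p^{-1/2})$.

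**Theorem 4.2.** *Fix any $p$. Let $\bar x_2$ be any function of two performances per athlete such that $P(\bar x_2\ge x^*)\ge1-\alpha$ in every model (2.2) whose noise has a density and left endpoint zero. Then, in population (4.1),*
$$P(\bar x_2=\infty)\ge1-\alpha.$$

Three is thus the smallest number of times for which a result like Theorem 4.1 can hold. Section 3 manages with two because of conditions (a)–(e).

## 5 Summary and Conclusion

The gaps between an athlete's times locate the ultimate record. Under the conditions of EH and (e), a median of crossing points is consistent. In the exact model (3.1) with random athletes, the gaps multiply the information by $1+I$. In the scale model, three times per athlete are necessary and sufficient for a distribution-free bound that converges whenever the scale factors are spread out.

We have not reanalyzed the sprint data. An application of Theorem 4.1 requires that the three times, and their roles, be chosen without regard to their values. Comparing the gap estimate with the pooled estimate would also provide a check on the heterogeneous model.

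## A Appendix

We will use the following elementary bound several times.

**Lemma A.1.** *Let $E$ be an event of probability $\pi$ on which the random variable $V$ lies in a fixed interval of length $L$. Let $V'$ be a copy of $V$, independent of $V$ and $E$. Then, for $h>0$,*
$$P(E,\ 0\le V'-V<h)\ge\frac{\pi^2h}{2(L+h)}.$$
*The same holds with $V-V'$ in place of $V'-V$.*

*Proof.* Let $(E',V')$ be an independent copy of $(E,V)$. Cover the interval by at most $1+L/h$ half-open cells of length $h$. By the Cauchy–Schwarz inequality, the probability that $E$ and $E'$ occur and that $V,V'$ share a cell is at least $\pi^2/(1+L/h)$. By symmetry, each weak ordering of $V,V'$ accounts for at least half of it. ∎

### Proof of Proposition 2.1

Put $k'=\lceil nT(t)\rceil$ and $V_{\ell j}=((x^*-X_{\ell j})/d)^{1/\beta}$, which is positive almost surely by (c) and continuity. Let $\mu_n=(m/k')\sum_\ell P((V_{\ell1},V_{\ell2})\in\cdot)$. By (a) and (b), $nT_n(x^*-dx^\beta)/k'\to x$. Using (d), monotonicity and the continuity of $R$, we get
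$$\mu_n([0,x)\times[0,\infty])\to x,\qquad\mu_n([0,x)\times[0,y))\to R(x,y).$$
Hence $\mu_n$ converges vaguely on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ to a symmetric measure $\mu$ that has Lebesgue margins and is homogeneous of order one. The set $\{\min(v_1,v_2)<1\}$ is a continuity set of mass $2-\lambda(1)\ge1$, so $mk/k'\to2-\lambda(1)$.

Restrict $\mu$ to this set and normalize it. By homogeneity, $\min(v_1,v_2)$ is uniform and independent of $Q=\min(v_1,v_2)/\max(v_1,v_2)$. Since $S=\min(v_1,v_2)^\beta$ and $Y=Q^\beta/(1-Q^\beta)$, the continuous mapping theorem gives (2.1) once we show that $Q$ has no atoms in $[0,1]$.

In the coordinates $(v_1,v_2/v_1)$, homogeneity makes $\mu$ on $\{0<v_1<\infty\}$ the product of Lebesgue measure and the law of some $W\in(0,\infty]$. Thus $\lambda(u)=E\min(1,1/(uW))$. It follows that $P(W=\infty)=1-\lambda(0+)$, and that the one-sided derivatives of $\lambda$ at $u$ differ by $P(W=1/u)/u$. By (e), $W$ has no atoms. By symmetry, neither has $Q$. ∎

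### Proof of Theorem 3.1

The limit in (2.1) is a product of continuous laws. The convergence is therefore uniform over rectangles, and $\delta_n\to0$.

*Moments.* Put $Z_\ell=(S_\ell,Y_\ell)$ and write $K(x^*+cd)=\sum_{i<j}h_c(Z_i,Z_j)$, now summing over all athletes. The kernel $h_c$ is symmetric, bounded by one and nondecreasing in $c$. It vanishes unless both athletes exceed $t$. For $z=(s,y)$ and $z'=(s',y')$ with $s<s'<1$ and $c>-s$,
$$h_c(z,z')=\operatorname{sgn}\{y(1+c/s)-y'(1+c/s')\}.\tag{A.1}$$
Let $\theta(c)=\iint h_c\,d\nu_n\,d\nu_n$ and $\pi_\ell=P(B_\ell>t)$. Terms with disjoint indices are independent, and terms with indices $\{i,j\}\ne\{i,l\}$ have covariance at most $2\pi_i\pi_j\pi_l$. Since $\sum\pi_\ell^2\le k$, we have, uniformly in $c$,
$$EK(x^*+cd)=\tfrac12k^2\theta(c)+O(k),\qquad\operatorname{var}K(x^*+cd)\le2k^3+k^2.\tag{A.2}$$

*The value at zero.* Let $\nu_n^S,\nu_n^Y$ be the margins of $\nu_n$, and put
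$$a(s)=\int\operatorname{sgn}(s'-s)\,\nu_n^S(ds'),\qquad b(y)=\int\operatorname{sgn}(y-y')\,\nu_n^Y(dy').$$
Under the margins, both are uniform on $(-1,1)$. The function $h_0(z,\cdot)$ is a signed sum of four indicators of rectangles. Hence
$$g(z):=\int h_0(z,\cdot)\,d\nu_n=a(s)b(y)+O(\delta_n),$$
uniformly over $z$ with $s<1$. The functions $a,b,a^2,b^2$ have total variation at most two. Writing them as integrals of indicators of intervals gives
$$\theta(0)=\int g\,d\nu_n=O(\delta_n),\qquad\int g^2\,d\nu_n=\tfrac19+O(\delta_n).\tag{A.3}$$

*The slope.* Let $0<c<1/8$, $A_1=(1/4,1/3)$ and $A_2=(1/2,1)$. By (A.1), $h_c-h_0\ge1$ on the set
$$\{s\in A_1,\ s'\in A_2,\ 0\le\log(y'/y)<c/2\}.$$
Its sections in $z$ and in $z'$ are rectangles. Replacing each copy of $\nu_n$ in turn by $\nu_n^S\otimes\nu_n^Y$ thus changes its measure by at most $2\delta_n$. By (2.1), $\nu_n^S(A_1)\nu_n^S(A_2)$ stays away from zero and $\log Y$ is tight. Lemma A.1 gives $\theta(c)-\theta(0)\ge\kappa c-2\delta_n$ for a constant $\kappa>0$ and large $n$. Interchanging $y$ and $y'$ in the set gives the same bound for $\theta(0)-\theta(-c)$.

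Now take $c=L(\delta_n+k^{-1/2})$ with $L$ large. By (A.2) and (A.3),
$$\pm EK(x^*\pm cd)\ge\tfrac12\kappa Lk^{3/2}-O(k).$$
Also $N/k\xrightarrow{P}1$. By Chebyshev's inequality, $K(x^*-cd)<0$ and $K(x^*+cd)>q_N$ with probability $1-O(L^{-2})-o(1)$. On this event, $\hat x$ and $\bar x$ lie within $cd$ of $x^*$.

*Coverage.* Let $g_i(z)=\sum_{j\ne i}Eh_0(z,Z_j)$. It vanishes for $s\ge1$, and otherwise $|g_i-kg|\le1$. Hoeffding's decomposition reads
$$K(x^*)-EK(x^*)=\sum_i\{g_i(Z_i)-Eg_i(Z_i)\}+D,\qquad ED^2\le\sum_{i<j}\pi_i\pi_j\le k^2.$$
The summands are independent and bounded by $2k$. By (A.3), their total variance is at most $k^3(1/9+o(1))$. If $\sqrt k\delta_n\to0$, then $EK(x^*)=o(k^{3/2})$. Every subsequential limit of $k^{-3/2}K(x^*)$ is therefore centered normal, possibly degenerate, with variance at most $1/9$. Hence $\liminf P(K(x^*)\le q_N)\ge1-\alpha$, and $K(x^*)\le q_N$ implies $\bar x\ge x^*$. ∎

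### Proof of Theorem 3.2

By rescaling we may take $d=1$. Since $f'$ is integrable, $E\psi(\varepsilon)=0$. Integration by parts gives $E\chi'(\varepsilon)=E(\chi\psi)(\varepsilon)$ for every candidate $\chi$.

*The lower bound.* Consider the submodel with parameters $x^*$, $a=1/\beta$ and a shift $\mu\mathbf 1$ of $f$. The density of $(B,\log G)$ at $(b,e)$ is
$$a\,(x^*-b)^{a-1}(x^*-t)^{-a}\,f\big((\log(x^*-b)-\mu)\mathbf 1-e\big),\qquad t<b<x^*.$$
The three scores at the true parameter are
$$\frac{a-1}S-a-\frac{\psi(\varepsilon)}S,\qquad\frac1a+\log S,\qquad\psi(\varepsilon).$$
Because $a>2$ and $I<\infty$, the Fisher information is finite and continuous in the parameters. The root density is continuously differentiable off the boundary $b=x^*$, and tends to zero there in $L^2(de)$. By Fubini's theorem, it is absolutely continuous along any given parameter line for almost all $(b,e)$. Each such line is therefore differentiable in quadratic mean (Lehmann and Romano, 2005, Theorem 12.2.1).

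We project the first score on the other two. Functions of $S$ are orthogonal to both $\psi(\varepsilon)$ and $\psi(\varepsilon)/S$, so the projection splits in two. We have $\operatorname{var}(\log S)=\beta^2$ and $\operatorname{cov}(1/S,\log S)=-\beta^2/(1-\beta)^2$. The residual variance of $(a-1)/S$ is thus
$$\frac{(1-\beta)^2}{\beta^2}\Big(v-\frac{\beta^2}{(1-\beta)^4}\Big)=v.$$
The residual of $\psi(\varepsilon)/S$ is $(1/S-E(1/S))\psi(\varepsilon)$, with variance $vI$. The least favorable line has information $v(1+I)$, and Hájek's convolution theorem (van der Vaart, 1998, Theorem 8.8) gives the bound.

*Estimating the score.* Put $\tau=\tilde x-x^*=O_P(N^{-1/2})$. Since $\max_\ell1/S_\ell=O_P(N^\beta)$, we have, uniformly in $\ell$,
$$w_\ell=\frac{1+O_P(N^{\beta-1/2})}{S_\ell},\qquad\tilde\varepsilon_\ell=\varepsilon_\ell+\tau w_\ell\{1+O_P(N^{\beta-1/2})\}\mathbf 1.\tag{A.4}$$
In particular, $N^{-1}\sum_{\ell>r}(w_\ell-\bar w)^2\xrightarrow{P}v$.

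Replacing $\tilde\varepsilon_\ell$ by $\varepsilon_\ell$ changes the averages of $\chi^2$ and $\chi'$ over $\ell\le r$ by $O_P(N^{\beta-1/2}\log^2N)$, uniformly over candidates. By Chebyshev's inequality and a union bound, these averages are uniformly within $o_P(1)$ of their expectations. Now $E(\chi^2-2\chi')=E(\chi-\psi)^2-I$, and the $\chi_j$ are dense in $L^2(f)$. Therefore $\int(\hat\chi-\psi)^2f\xrightarrow{P}0$ and $\hat I\xrightarrow{P}I$.

*The expansion.* Condition on all $B_\ell$ and on $\varepsilon_1,\dots,\varepsilon_r$. This fixes $\tau$, the $w_\ell$ and $\hat\chi$, and leaves the other $\varepsilon_\ell$ i.i.d. By (A.4) and Taylor's formula, the numerator in the definition of $\check x$ equals
$$\sum_{\ell>r}(w_\ell-\bar w)\hat\chi(\varepsilon_\ell)+\tau\sum_{\ell>r}(w_\ell-\bar w)w_\ell\,\hat\chi'(\varepsilon_\ell)+o_P(\sqrt N).$$
The weights in the first sum add up to zero. Its difference from $\Psi=\sum_{\ell>r}(w_\ell-\bar w)\psi(\varepsilon_\ell)$ thus has conditional mean zero and variance $o_P(N)$. The second sum has conditional mean $NvI+o_P(N)$ and variance $O_P(N^{1+2\beta}\log^2N)=o_P(N^2)$. Consequently,
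$$\sqrt N(\check x-x^*)=\frac1{1+I}\Big(\sqrt N\tau-\frac\Psi{v\sqrt N}\Big)+o_P(1).$$
As $\max w_\ell=o_P(\sqrt N)$, Lindeberg's theorem shows that $\Psi/\sqrt N$ is conditionally asymptotically $\mathcal N(0,vI)$. It is therefore asymptotically independent of $\sqrt N\tau$. The limit is normal, with variance $(1/v+I/v)/(1+I)^2=1/(v(1+I))$. ∎

### Proof of Theorem 4.1

With $\Gamma_\ell=|\xi_{\ell1}-\xi_{\ell2}|$,
$$Y_\ell=\frac{\min(\xi_{\ell1},\xi_{\ell2})}{\Gamma_\ell},\qquad Y_\ell(x^*+c)=Y_\ell+\frac c{\sigma_\ell\Gamma_\ell}.$$
The $Y_\ell$ are i.i.d., continuous and independent of the third performances, which are almost surely distinct. So $K_3(x^*)$ has exactly the permutation distribution of Kendall's statistic. This proves (i).

*The mean.* Label a pair of athletes so that $\sigma_i\le\sigma_j$. By independence, its term in $K_3(x^*+c)$ has mean $a_{ij}b_{ij}(c)$, where
$$a_{ij}=E\operatorname{sgn}(\sigma_j\xi'-\sigma_i\xi),\qquad b_{ij}(c)=E\operatorname{sgn}\Big(V-V'+\frac c\Gamma\Big(\frac1{\sigma_i}-\frac1{\sigma_j}\Big)\Big).$$
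Here $V=Y+c/(\sigma_j\Gamma)$, and $\xi',V'$ are independent copies. Since $E\operatorname{sgn}(\xi'-\xi)=E\operatorname{sgn}(V-V')=0$, we have $a_{ij}\ge0$ and $c\,b_{ij}(c)\ge0$.

Suppose that $\sigma_i\le\sigma_-$ and $\sigma_j\ge\sigma_+$. Lemma A.1, applied to $\log\xi$ with $h=\log(\sigma_+/\sigma_-)$, bounds $a_{ij}$ away from zero. Choose $L$ so that $E=\{1/L\le\Gamma\le L,\ Y\le L\}$ has probability at least $1/2$. On $E$, the variable $V$ lies in an interval of length $L(1+|c|/\sigma_-)$. The term added to $V-V'$ has absolute value at least $h=|c|(1/\sigma_--1/\sigma_+)/L$ there. By Lemma A.1, $|b_{ij}(c)|$ is at least a constant times $\min(|c|,1)$. There are at least $\rho^2p^2$ such pairs, so for some $\kappa>0$,
$$\operatorname{sgn}(c)\,EK_3(x^*+c)\ge\kappa p^2\min(|c|,1),\qquad c\in\mathbb R.\tag{A.5}$$

*The fluctuation.* Let $D=\sup_x|K_3(x)-EK_3(x)|$. Since $Y_i(x)-Y_j(x)$ is affine in $x$, each term of $K_3(x)$ has the form $e_{ij}(1[\tau_{ij}<x]-1[\tau_{ij}>x])$, with $|e_{ij}|\le1$ and $\tau_{ij}\in[-\infty,\infty]$.

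Split the pairs into $p$ classes according to $i+j$ modulo $p$. Within a class the pairs are disjoint, so the terms are independent. Symmetrize them with random signs and order them by $\tau_{ij}$. The supremum for one class is then bounded by two maxima of absolute partial sums. By Doob's inequality, each has mean at most $2\sqrt p$. Hence $ED\le8p^{3/2}$. Changing one athlete changes $D$ by at most $2p$, so the bounded differences inequality gives
$$P\big(D>(8+z)p^{3/2}\big)\le e^{-z^2/2},\qquad z>0.\tag{A.6}$$

Suppose that $D+q_p<\kappa up^{3/2}$. By (A.5), $K_3(x)>q_p$ for all $x\ge x^*+u/\sqrt p$, while $K_3(x^*-u/\sqrt p)<0$. Both $\hat x_3$ and $\bar x_3$ then lie within $u/\sqrt p$ of $x^*$. Since $q_p=O(p^{3/2})$, (ii) follows from (A.6). ∎

### Proof of Theorem 4.2

Let $J$ be a copy of $J_0$ and let $e$ be Bernoulli$(1/2)$, with $\xi,J,e$ independent. Since $2U\overset d=U+e$, (4.1) gives
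$$\xi\overset d=\eta+e,\qquad\text{where }\eta=\xi/2+J.$$
Let $P_0=\mathcal L(\xi/2)$ and $P_1=\mathcal L(\eta+1)$. By the lack of memory of $J$,
$$\mathcal L(\eta)=\tfrac23P_0+\tfrac13P_1,\qquad\mathcal L(\xi)=\tfrac12\mathcal L(\eta)+\tfrac12P_1=\tfrac13P_0+\tfrac23P_1.$$
In population (4.1), the law of $(-X_{\ell1},-X_{\ell2})$ is therefore
$$\tfrac14P_0^{\otimes2}+\tfrac34\big(\tfrac13P_0+\tfrac23P_1\big)^{\otimes2}=\tfrac13\big(P_0^{\otimes2}+P_1^{\otimes2}\big)+\tfrac16\big(P_0\otimes P_1+P_1\otimes P_0\big).$$
The right side is symmetric in $P_0$ and $P_1$, so it also equals $\frac14\mathcal L(\eta+1)^{\otimes2}+\frac34\mathcal L(\eta)^{\otimes2}$. The data thus have the same law $P$ as
$$X_{\ell j}=-\eta_{\ell j}-b_\ell,\qquad j=1,2,$$
with independent Bernoulli$(1/4)$ variables $b_\ell$. In this description, the better athletes are no steadier than the others.

For $c>1$, consider (2.2) with $x^*=c$, noise $c+\eta$ and $\sigma_\ell=1+b_\ell/c$. It gives
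$$X_{\ell j}=-(1+b_\ell/c)\,\eta_{\ell j}-b_\ell.$$
The variable $\eta$ has a density, and dilation is continuous in $L^1$. Hence the law of these $2p$ observations tends to $P$ in total variation as $c\to\infty$.

Finally, replace each noise variable, independently with probability $1/c$, by a uniform variable on $(0,1)$. The noise now has a density and left endpoint zero. The resulting law $P_c$ still tends to $P$, since the change in total variation is at most $2p/c$. The assumed coverage, applied conditionally on the $\sigma_\ell$, gives $P_c(\bar x_2\ge c)\ge1-\alpha$. Therefore $P(\bar x_2\ge c)\ge1-\alpha-o(1)$, and letting $c\to\infty$ completes the proof. ∎
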